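# Local estimators for multivariate samples with random design: the cost of unknown orientation under the $\mathbb L^p$ risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block thresholding computes its value at each point from a few linear statistics of the responses. We study all estimators that use at most $D$ such statistics per point, with weights independent of the responses. The model is Gaussian regression in dimension $d\ge2$, with a known design density bounded above and below. For every $1\le D\le n$, we determine the minimax interior $\mathbb L^p$ risk of these estimators in two cases: up to logarithms over anisotropic Hölder balls with unknown axes, and up to constants over binary images with $C^\alpha$ edges, $1<\alpha\le2$. For the images, the unrestricted minimax rate is attainable if and only if $D\gtrsim n^{(\alpha-1)/(\alpha+d-1)}$.

## 1. Motivations

Chesneau (2007) showed that wavelet block thresholding is minimax, or minimax up to logarithms, over Besov balls in univariate regression with random design. His estimator is very economical: its value at a point depends on only $O((\log n)^{1+p/2})$ empirical coefficients. Similar economy is possible for anisotropic functions of several variables when the axes of anisotropy are known (Neumann (2000)). How much information must be pooled at each point when the relevant directions are unknown?

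Earlier negative results concern particular families of methods. Cai (2008) proved that univariate rate adaptation under the $\mathbb L^2$ risk requires pooling of order $\log n$ coefficients. Unknown directions are known to defeat linear estimators (Korostelev and Tsybakov (1993), Suzuki and Nitanda (2021)), wavelet series estimators (Schmidt-Hieber (2020)) and nonlocal means (Maleki et al. (2012), Arias-Castro et al. (2012)). The successful methods examine polynomially many directions. Examples are the selection rule of Goldenshluger and Lepski (2008) and the curvelet block thresholding of Chesneau et al. (2010). These works leave open whether a small, well-chosen family of filters, followed by an arbitrary nonlinear map, could do as well.

We show that it cannot, and we find the trade-off between the risk and the number $D$ of filters. The study has two main contributions:

- *Unknown axes:* we obtain the optimal rate, up to logarithms, for every $D$ and every anisotropic Hölder ball, including multi-index models. When $D=n^{o(1)}$, anisotropy gives no polynomial gain.
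- *Edges:* we obtain the optimal rate, up to constants, for every $D$. For planar binary images with $C^2$ edges, it is
$$n^{-2/3}+\big(nD\log(2+n^{1/3}/D)\big)^{-1/2}.$$

The lower bounds allow any filters, chosen with full knowledge of the design points. The upper bounds show that two kinds of statistics suffice: directional averages, and the responses of the nearest neighbours.

Section 2 sets up the problem and builds the estimators. The theorems are stated in Section 3 and proved in Section 4.

## 2. Model, Function classes and Estimators

### 2.1. The model

Let $d\ge2$ and $Q=[-1,2]^d$. The data satisfy
$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with a known density $g$ on $Q$, where $0<g_0\le g\le g_1$. The $z_i$ are i.i.d. standard Gaussian and independent of $\mathbb X=(X_1,\dots,X_n)$. Write $Y=(Y_1,\dots,Y_n)^\top$.

An estimator has **local rank at most $D$** if
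$$\hat f(x)=F\big(x,\mathbb X,W(x,\mathbb X)Y\big),$$
where $W(x,\mathbb X)$ is a $D\times n$ matrix, and $F$ and $W$ are measurable. For instance, any rule that treats compactly supported wavelet coefficients in separate blocks of size $L$, on $O(\log n)$ levels, has local rank $O(L\log n)$. Every estimator has local rank at most $n$.

For $1\le p<\infty$ and a class $\mathcal F$, set
$$\mathcal R_n(D,\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\int_{[0,1]^d}|\hat f(x)-f(x)|^p\,dx,$$
where the infimum runs over estimators of local rank at most $D$. The loss is measured on an inner cube to avoid boundary effects.

The positive constants $c,C$ may change from line to line. They never depend on $n$, $D$, $x$ or the member $f$ of the class.

### 2.2. The function classes

Let $0<s_1\le\dots\le s_d\le\infty$, with $s_1<\infty$, and let $M>0$. The class $\mathcal H(s,M)$ contains the functions $f:\mathbb R^d\to[-M,M]$ for which there is an orthonormal basis $e_1,\dots,e_d$, depending on $f$, such that
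$$|\partial_{e_i}^{l_i}f(y+te_i)-\partial_{e_i}^{l_i}f(y)|\le M|t|^{s_i-l_i},\qquad l_i=\lceil s_i\rceil-1.$$
For $s_i=\infty$, this condition means that $f$ is constant along $e_i$.

Write $y=(y_1,y_-)\in\mathbb R\times\mathbb R^{d-1}$, and let $1<\alpha\le2$. The class $\mathcal G(\alpha,M)$ contains the indicators $1_G$ with the following property. In each ball of radius $1/M$, and in suitable orthonormal coordinates, $G$ coincides with a subgraph $\{y_1\le\gamma(y_-)\}$, where
$$|\nabla\gamma|\le M,\qquad|\nabla\gamma(t)-\nabla\gamma(t')|\le M|t-t'|^{\alpha-1}.$$

### 2.3. The estimators

*The estimator for unknown axes.* It rests on the following lemma, proved at the end of Section 4.

**Lemma 2.1.** *Let $E\ge1$. There is a linear space of functions on $\mathbb R^d$, of dimension at most $CE^{d-1}(\log n)^{d+1}$, with the following property. It approximates $\exp(-y^\top Ay)$ uniformly within $n^{-2}$ for every symmetric $A$ with spectrum in $[1,n^2]$ and condition number at most $E^2$.*

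Suppose that $D\ge(\log n)^{d+2}$. Fix an integer $m_0\ge1$ and put
$$m=dm_0,\qquad E_1=\big(D/(\log n)^{d+2}\big)^{1/(d-1)},\qquad\rho_1=(D/n)^{1/d}(\log n)^{-2}.$$
Let $\mathcal S$ be the set of positive definite matrices $\Sigma$ with entries in $n^{-4}\mathbb Z$ such that
$$n\sqrt{\det\Sigma}\ge1,\qquad\lambda_{\max}\le(\log n)^{-2},\qquad\lambda_{\max}\le2(E_1^2\lambda_{\min}+\rho_1^2).$$
Let $\mathcal S^+$ consist of the matrices $j\Sigma+j'\Sigma'$ with $\Sigma,\Sigma'\in\mathcal S$, $0\le j\le m$ and $1\le j'\le m$. Each $\Sigma\in\mathcal S^+$ has spectrum in $[n^{-2},2m(\log n)^{-2}]$, and its centered Gaussian density $\varphi_\Sigma$ is bounded by $n$. Moreover, $\lambda_{\max}\le2E_1^2\lambda_{\min}+4m\rho_1^2$. We define weights $w_i$ in two cases.

- If $\lambda_{\max}\le4E_1^2\lambda_{\min}$, Lemma 2.1 with $E=2E_1$ gives an approximation of $\varphi_\Sigma$ within $1/n$. Let $w_i$ be its value at $X_i-x$.
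- Otherwise $\lambda_{\max}\le8m\rho_1^2$. Let $w_i=\varphi_\Sigma(X_i-x)$ for the $\lfloor D/2\rfloor$ design points nearest to $x$, and $w_i=0$ for the others.

Set $\hat H_\Sigma=n^{-1}\sum_iw_iY_i/g(X_i)$ and $c_j=(-1)^{j+1}\binom mj$. For $\Sigma,\Sigma'\in\mathcal S$, define
$$\hat f_\Sigma=\sum_{j=1}^mc_j\hat H_{j\Sigma},\qquad\hat f_{\Sigma,\Sigma'}=\sum_{j,j'=1}^mc_jc_{j'}\hat H_{j\Sigma+j'\Sigma'},$$
$$\sigma(\Sigma)=\frac{(\log n)^2}{(n\sqrt{\det\Sigma})^{1/2}},\qquad\hat B(\Sigma)=\max_{\Sigma'\in\mathcal S}\big[|\hat f_{\Sigma,\Sigma'}-\hat f_{\Sigma'}|-\sigma(\Sigma')\big]_+.$$
Let $\hat\Sigma$ minimize $\hat B+\sigma$ over $\mathcal S$. The estimate $\hat f_n(x)$ is $\hat f_{\hat\Sigma}$, clipped to $[-\log n,\log n]$.

*The estimator for edges.* It has parameters $\delta,R,E$, with $1\le E\le R/\delta$. Split the sample into two halves. Let $\hat S_j(w)$ be the average of $(2Y_i-1)w(X_i-x)/g(X_i)$ over the $j$th half. Let $\mathcal N$ be a maximal $1/E$-separated subset of the unit sphere. For $u\in\mathcal N$, define two filters supported on $\{|y|\le R\}$:
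$$\chi_u(y)=\operatorname{sign}\langle y,u\rangle,\qquad w_u(y)=q(|y|)\Big(1+\frac{E|\langle y,u\rangle|}{|y|}\Big)^{-3/4}.$$
Here $q(t)=\min(1,E\delta/t)$ if $d=2$, and $q=1$ if $d\ge3$. Let $\hat u$ maximize $\hat S_1(\chi_u)$ over $\mathcal N$, and set
$$\tilde f_n(x)=1\{\hat S_2(w_{\hat u})>0\}.$$
When $E=1$, we skip the choice of $\hat u$ and use the single filter $q(|y|)1\{|y|\le R\}$.

*Comments:*

- For large $n$, the local rank of $\hat f_n$ is at most $D/2+CD/\log n\le D$.
- The local rank of $\tilde f_n$ is at most $CE^{d-1}$, and is $1$ when $E=1$. This estimator uses only observations within distance $R$ of $x$.
- The rule defining $\hat\Sigma$ is that of Goldenshluger and Lepski (2008, 2014). Synthesizing many oriented filters from a few is the steering idea of Freeman and Adelson (1991).

## 3. Main results

For $0<r\le1$, put
$$h_i=r^{1/s_i},\qquad\rho=\max\big\{D^{1/(d-1)}h_1,\ (D/n)^{1/d}\big\},\qquad V=\prod_{i=1}^d\min(h_i,\rho).\tag{3.1}$$
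Let $r_n(D)$ be the unique solution of $nr^2V=1$.

**Theorem 3.1.** *Consider the model of Section 2.1. There is $\kappa=\kappa(d)$ such that, for large $n$ and all $1\le D\le n$,*
$$c\,r_n(D)^p\le\mathcal R_n\big(D,\mathcal H(s,M)\big)\le C(\log n)^{\kappa p}\,r_n(D)^p.$$
*If $D\ge(\log n)^{d+2}$, the single estimator $\hat f_n$ attains the upper bound for every $p\in[1,\infty)$, every $M$, and every $s$ whose finite entries are at most $m_0$.*

Thus $D$ statistics are worth exactly one thing: the ideally oriented smoothing window, cut off at radius $\rho$. The first term in $\rho$ is reached by directional filters, and the second by nearest neighbours.

*Few statistics.* Passing from $1$ to $D$ statistics multiplies $V$ by at most $D$. Hence
$$r_n(D)\ge D^{-1/2}r_n(1),\qquad r_n(1)=n^{-s_1/(2s_1+d)}.\tag{3.2}$$
So block thresholding with blocks of size $n^{o(1)}$ cannot improve on the exponent of an isotropic kernel, whatever is done within the blocks.

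*The number needed.* The unrestricted rate is $r_*=n^{-1/(2+\sum_i1/s_i)}$. We have $r_n(D)=r_*$ exactly when
$$D\ge\min\big\{r_*^{-(d-1)(1/s_1-1/s_d)},\ nr_*^{d/s_d}\big\}.$$

*Multi-index models.* For an $s$-smooth function of $k<d$ unknown linear combinations, (3.1) gives
$$r_n(D)=\max\Big\{n^{-\frac s{2s+k}},\ \min\Big[\big(nD^{\frac{d-k}{d-1}}\big)^{-\frac s{2s+d}},\ \big(n^{\frac kd}D^{\frac{d-k}d}\big)^{-\frac s{2s+k}}\Big]\Big\}.$$
If $d-1\ge2s+k$, the unrestricted exponent requires $D=n^{1-o(1)}$, so essentially no compression is possible.

For edges, put $\delta_*=n^{-\alpha/(\alpha+d-1)}$, $D_*=n^{(\alpha-1)/(\alpha+d-1)}$ and $\delta_n(D)=\max(\delta_*,\delta')$, where
$$\delta'=\begin{cases}\big(nD\log(2+D_*/D)\big)^{-1/2},&d=2,\\[2pt]\min\Big\{\big(nD^{1/(d-1)}\big)^{-\alpha/(2\alpha+d-2)},\ \big(nD^{d-1}\big)^{-1/d}\Big\},&d\ge3.\end{cases}$$

**Theorem 3.2.** *Consider the model of Section 2.1, and let $1<\alpha\le2$. For large $n$ and all $1\le D\le n$,*
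$$c\,\delta_n(D)\le\mathcal R_n\big(D,\mathcal G(\alpha,M)\big)\le C\,\delta_n(D).$$
*In particular, the rate $\delta_*$ is attainable if and only if $D\gtrsim D_*$.*

The rate $\delta_*$ is the classical one of Korostelev and Tsybakov (1993). For $d=\alpha=2$ we have $D_*=n^{1/3}$. This is the number of curvelet orientations at scale $\delta_*$ (Candès and Donoho (2004)), and Theorem 3.2 shows that no filter bank can reduce its order.

*Comments on the scope.* The proof of the lower bound in Theorem 3.1 allows $F$ to know the true axes. Only $W$ must be chosen without them. We do not determine the logarithmic factor in that theorem. The estimator in Theorem 3.2 uses $\alpha$ and the two grey levels, while the lower bound passes to every larger class of images.

## 4. Proofs of Theorems 3.1 and 3.2

Both lower bounds follow from Proposition 4.1. For a symmetric operator $A$, let $[A]_D$ be the sum of its $D$ largest eigenvalues. By Ky Fan's principle, this is the maximum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank $D$. It is therefore monotone and subadditive in $A$.

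**Proposition 4.1.** *Fix $x\in[0,1]^d$. Let $f=f_0+\omega\beta_\theta(\cdot-x)$ be random and independent of the design and the noise. Suppose that:*

- *$\theta$ has law $\pi$ on a Euclidean space, and $\omega$ is uniform on $\{0,1\}$ and independent of $(\theta,f_0)$;*
- *$\beta$ is bounded and jointly measurable, and $|\beta_\theta(0)|=a_0$ for all $\theta$.*

*Regard $\beta(y)$ as an element of $\mathbb L^2(\pi)$, set to zero when $x+y\notin Q$. Then every estimator of local rank at most $D$ satisfies*
$$\mathbb E|\hat f(x)-f(x)|^p\ge(a_0/2)^p\,\mathbb P\big(z_1>C\sqrt{nI}\big)$$
*for each of the following choices of $I$:*

*(a) $I=\int\|\beta(y)\|^2dy$.*

*(b) If $\varrho\ge(D/n)^{1/d}$ and $\|\beta(y)\|^2\le\tau\varrho/|y|$ for $|y|>\varrho$,*
$$I=\int_{|y|\le\varrho}\|\beta(y)\|^2dy+\tau\varrho^d+[\Gamma]_D,\qquad\Gamma=\int_{|y|>\varrho}\beta(y)\otimes\beta(y)\,dy.$$

Its proof averages the energy captured by fixed measurements, a familiar step in compressed sensing (see Candès and Davenport (2013)). The additional difficulty is that $W$ may exploit the design points. We recall two known tools.

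**Lemma 4.1** (Tropp (2012, Lemma 3.4)). *Independent bounded random symmetric matrices $T_i$ satisfy*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iT_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{T_i}\Big).$$

**Lemma 4.2** (Bernstein's inequality). *If $\|f\|_\infty\le M$ and $w$ is bounded, then*
$$\mathbb P\Big(\Big|\frac1n\sum_i\frac{Y_iw(X_i)}{g(X_i)}-\int_Qwf\Big|\ge t\Big)\le2\exp\Big(-cn\min\Big\{\frac{t^2}{\|w\|_2^2},\frac t{\|w\|_\infty}\Big\}\Big).$$
*The same holds with $2Y_i-1$ and $2f-1$ in place of $Y_i$ and $f$.*

Bernstein's condition holds here because the $k$th absolute moment of a summand is at most $k!\,C^k\|w\|_2^2\|w\|_\infty^{k-2}$. From now on, $n$ is large.

*Proof of Proposition 4.1.* Let $P$ project onto the row space of $W(x,\mathbb X)$, and let $b_\theta=(\beta_\theta(X_i-x))_i$. Given $(\mathbb X,\theta,f_0)$, the estimate is a function of $PY$. Any test of $\omega$ based on $PY$ errs with probability at least $\mathbb P(z_1>|Pb_\theta|/2)$. The two possible values of $f(x)$ differ by $a_0$.

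Let $K$ be the Gram matrix of the vectors $\beta(X_i-x)$. Since $P$ does not depend on $\theta$,
$$\int|Pb_\theta|^2d\pi=\operatorname{tr}(PK)\le[K]_D.$$
The function $t\mapsto\mathbb P(z_1>\sqrt t/2)$ is convex and decreasing. By Jensen's inequality, it suffices to prove $\mathbb E[K]_D\le CnI$. Case (a) follows from $[K]_D\le\operatorname{tr}K$.

For (b), we may project $\beta$ onto increasing finite-dimensional subspaces of $\mathbb L^2(\pi)$ and pass to the limit. The nonzero eigenvalues of $K$ are those of $S=\sum_i\beta(X_i-x)\otimes\beta(X_i-x)$. The points with $|X_i-x|\le\varrho$ contribute an expected trace of at most $g_1n\int_{|y|\le\varrho}\|\beta\|^2$.

For $j\ge0$, let $S_j$ be the contribution of the shell $2^j\varrho<|y|\le2^{j+1}\varrho$. Put $Z_j=2^j\tau^{-1}(S_j-2\mathbb ES_j)$. Since $\sum_j\mathbb ES_j\preceq g_1n\Gamma$,
$$\Big[\sum_jS_j\Big]_D\le2g_1n[\Gamma]_D+\tau\sum_j2^{-j}[Z_j]_D.\tag{4.1}$$
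Each summand $T$ of $2^j\tau^{-1}S_j$ satisfies $0\preceq T\preceq\mathrm{Id}$, so $\log\mathbb Ee^T\preceq2\mathbb ET$. Lemma 4.1, with one extra deterministic summand, gives $\mathbb E\operatorname{tr}e^{Z_j}\le\operatorname{tr}\mathrm{Id}$.

Following Hsu et al. (2012), we use the nonnegative convex function $\psi(t)=e^t-1-t$. We obtain
$$D\,\psi\big(\mathbb E[Z_j]_D/D\big)\le\mathbb E\operatorname{tr}\psi(Z_j)\le-\mathbb E\operatorname{tr}Z_j\le Cn(2^j\varrho)^d.$$
Hence $\mathbb E[Z_j]_D\le CD\log(2+2^{jd}n\varrho^d/D)\le C(j+1)n\varrho^d$, because $D\le n\varrho^d$. Substituting in (4.1) completes the proof. □

### 4.1. Proof of Theorem 3.1

Let $r=r_n(D)$, and let $h_i,\rho,V$ be as in (3.1).

• *The lower bound.* Let $d_0$ be the number of finite $s_i$. Take a smooth $b\ne0$, supported in $(0,1)$, whose moments of orders $0,\dots,d$ vanish. Draw independently:

- an upper triangular matrix $T$ with unit diagonal and i.i.d. uniform $[-1,1]$ entries above it;
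- a uniform vector $U\in[0,1]^{d_0}$;
- uniform bits $\omega_j$, $j\in\mathbb Z^{d_0}$.

With $a=c_0r$, set
$$f(y)=a\sum_j\omega_j\prod_{i\le d_0}b\big((Ty)_i/h_i-U_i-j_i\big).$$
Apply Gram–Schmidt to the columns of $T^{-1}$, starting from the last. This yields an orthonormal basis $(e_i)$ such that the first $i-1$ coordinates of $Te_i$ vanish. Since $(h_i)$ is nondecreasing, $\|\partial_{e_i}^lf\|_\infty\le C_lah_i^{-l}$ for $i\le d_0$. Also $\partial_{e_i}f=0$ for $i>d_0$. As $h_i^{s_i}=r$ for $i\le d_0$, we have $f\in\mathcal H(s,M)$ when $c_0$ is small.

Fix $x$, and let $\zeta_i$ be the fractional part of $(Tx)_i/h_i-U_i$. The vector $\zeta$ is uniform and independent of $T$. Given $\zeta$, Proposition 4.1 applies to the bit of the cell containing $x$, with $\theta=T$ and
$$\beta_T(y)=a\prod_{i\le d_0}b\big((Ty)_i/h_i+\zeta_i\big).$$
We show that one can take $I\le Ca^2V$. Then $nI\le C$, and integration over $\zeta$ and $x$ gives the lower bound $cr^p$.

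Let $k\ge1$ be the number of indices with $h_i\le\rho$. If $k=d$, case (a) gives $I\le Ca^2\prod_ih_i=Ca^2V$. Suppose that $k<d$. Then $\rho<1$, so $k\le d_0$ and $V=\rho^{d-k}\prod_{i\le k}h_i$. We use case (b) with $\varrho=C_1\rho$, for a large constant $C_1$.

– *The near part.* On the support of $\beta_T$ we have $|(Ty)_i|\le h_i$ for $i\le k$. Since $T$ is bounded and $\det T=1$, it follows that $\int_{|y|\le\varrho}\|\beta\|^2\le Ca^2V$.

– *The value of $\tau$.* Put $y''=(y_{k+1},\dots,y_d)$. The same support conditions give $|y|\le C(\rho+|y''|)$. Hence $|y''|\ge c|y|$ on
$$\Omega=\{y:|y|>\varrho,\ \beta(y)\neq0\}.$$
For $y\in\Omega$, the variables $(Ty)_1,\dots,(Ty)_k$ are independent, with densities bounded by $C/|y|$. Therefore $\|\beta(y)\|^2\le Ca^2\prod_{i\le k}(h_i/|y|)$, and we may take $\tau=Ca^2V\rho^{-d}$.

– *The upper bound for $[\Gamma]_D$.* We use the estimate behind ridgelet admissibility (Candès (1999)). For compactly supported $w\in\mathbb L^2$,
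$$\int_{\mathbb R^{d-1}}\Big|\int w(y)\,b\Big(\frac{y_1+\langle v,y_-\rangle}{h_1}+\zeta_1\Big)dy\Big|^2dv\le Ch_1^d\|w\|_2^2.\tag{4.2}$$
Indeed, Fourier inversion and the Cauchy–Schwarz inequality bound the integrand by
$$Ch_1^2\int|\hat b(h_1\xi)|^2|\xi|^{1-d}d\xi\ \int|\hat w(\xi,\xi v)|^2|\xi|^{d-1}d\xi.$$
By the vanishing moments, the first integral is $Ch_1^{d-2}$. Integrating the second in $v$ gives $C\|w\|_2^2$.

Now write $\beta_T(y)=a\,b((Ty)_1/h_1+\zeta_1)B_T(y)$. The factor $B_T$ does not involve the first row of $T$. For $w$ supported in $\Omega$, apply (4.2) to $wB_T$, and then average over the other rows:
$$\mathbb E\Big(\int w\beta_T\Big)^2\le Ca^2h_1^d\int w^2\,\mathbb EB_T^2\le Ca^2h_1^d\prod_{i=2}^k\frac{h_i}\rho\ \|w\|_2^2.$$
The supremum of the left side over $\|w\|_2=1$ is the operator norm of $\Gamma$. Thus
$$[\Gamma]_D\le CDa^2V(h_1/\rho)^{d-1}\le Ca^2V.$$
This proves the lower bound.

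• *The upper bound.* Let $H_\Sigma$ denote convolution with $\varphi_\Sigma$, and put $J_\Sigma=\mathrm{Id}-(\mathrm{Id}-H_\Sigma)^m=\sum_jc_jH_{j\Sigma}$.

– *The bias.* Let $\Sigma=\sum_ib_i^2e_ie_i^\top$, where $(e_i)$ is the basis attached to $f$. Then $H_\Sigma=\prod_iH_i$, where $H_i$ is Gaussian smoothing along $e_i$. Expand the $m$th power of
$$\mathrm{Id}-H_\Sigma=\sum_i(\mathrm{Id}-H_i)\prod_{j<i}H_j.$$
Each term contains some factor $(\mathrm{Id}-H_i)^{m_0}$. This factor annihilates $f$ if $s_i=\infty$.

Otherwise, $(\mathrm{Id}-H_i)^{l_i+1}f$ is, up to sign, an average of iterated differences along $e_i$ with independent $N(0,b_i^2)$ steps $t_j$. Each difference is at most $M|t_1\cdots t_{l_i}||t_{l_i+1}|^{s_i-l_i}$. Consequently,
$$\|J_\Sigma f-f\|_\infty\le C\sum_{i\le d_0}b_i^{s_i}.\tag{4.3}$$

If $D<(\log n)^{d+2}$, take all $b_i=n^{-1/(2s_1+d)}$ and use the single kernel $\sum_jc_j\varphi_{j\Sigma}$. By (4.3) and Lemma 4.2, its risk is at most $Cr_n(1)^p$, and (3.2) concludes. Suppose henceforth that $D\ge(\log n)^{d+2}$.

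– *The stochastic error.* Fix $x$. The expected number of design points within distance $\rho_1\log n$ of $x$ is at most $CD(\log n)^{-d}$. So, with probability at least $1-e^{-c\log^2n}$, there are at most $\lfloor D/2\rfloor$ such points and $\max_i|z_i|\le\log n$.

On this event, $|w_i-\varphi_\Sigma(X_i-x)|\le1/n$ for all $i$ and all $\Sigma\in\mathcal S^+$. Replacing the weights by the exact Gaussian ones therefore changes $\hat H_\Sigma$ by $O(\log n/n)$. The Gaussian mass outside $Q$ is $O(1/n)$. Both errors are negligible compared with $\min_{\mathcal S}\sigma$.

The set $\mathcal S^+$ has at most $n^C$ elements. Also $\det(j\Sigma+j'\Sigma')\ge\det\Sigma'$, and both $\|\varphi_\Sigma\|_\infty$ and $\|\varphi_\Sigma\|_2^2$ are at most $(\det\Sigma)^{-1/2}$. Lemma 4.2 and a union bound show that, with probability at least $1-e^{-c\log^2n}$, for all $\Sigma,\Sigma'\in\mathcal S$,
$$|\hat f_{\Sigma'}-J_{\Sigma'}f(x)|\le\tfrac12\sigma(\Sigma'),\qquad|\hat f_{\Sigma,\Sigma'}-J_{\Sigma'}J_\Sigma f(x)|\le\tfrac12\sigma(\Sigma').$$
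Then $\hat B(\Sigma)\le2^m\|J_\Sigma f-f\|_\infty$. Since $\hat f_{\Sigma,\hat\Sigma}=\hat f_{\hat\Sigma,\Sigma}$,
$$|\hat f_{\hat\Sigma}-\hat f_\Sigma|\le\hat B(\Sigma)+\sigma(\hat\Sigma)+\hat B(\hat\Sigma)+\sigma(\Sigma)\le2\hat B(\Sigma)+2\sigma(\Sigma).$$
It follows that
$$|\hat f_n(x)-f(x)|\le C\min_{\Sigma\in\mathcal S}\big\{\|J_\Sigma f-f\|_\infty+\sigma(\Sigma)\big\}.\tag{4.4}$$
Because of the clipping, the exceptional event contributes less than any negative power of $n$ to the risk.

– *The choice of $\Sigma$.* Take
$$b_i=\frac{\min\{h_i,\max(E_1h_1,\rho_1)\}}{2\log n}.$$
Then $b_d\le\max(E_1b_1,\rho_1)$ and $n\prod_ib_i\ge cr^{-2}(\log n)^{-d(d+3)}\to\infty$. So $\Sigma$ satisfies the three inequalities defining $\mathcal S$ with a factor $2$ to spare.

Rounding its entries to $n^{-4}\mathbb Z$ gives an element of $\mathcal S$. The rounding changes each $\varphi_{j\Sigma}$ by $O(n^{-2})$ in $\mathbb L^1$. By (4.3), the right side of (4.4) is at most $Cr(\log n)^{2+d(d+3)/2}$. □

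### 4.2. Proof of Theorem 3.2

For parameters $\delta,R,E$, put
$$\Lambda=\log\big(2+R/(E\delta)\big)\ \text{ if }d=2,\qquad\Lambda=R^{d-2}\ \text{ if }d\ge3.$$

• *The lower bound.* Take $\delta=\delta_n(D)$, $R=\delta^{1/\alpha}$ and $E=D^{1/(d-1)}$. Note that $\delta\le Cn^{-1/d}$.

Let $0\le b\le1$ be smooth, nonzero and supported in $(0,1)^{d-1}$. Draw independently uniform variables $t\in[-d-1,d+1]$, $v\in[-c_0,c_0]^{d-1}$ and $U\in[0,1]^{d-1}$, and uniform bits $\omega_j$. Let $f$ be the indicator of
$$\Big\{y:\ y_1\le t+\langle v,y_-\rangle+\delta\sum_{j\in\mathbb Z^{d-1}}\omega_j\,b(y_-/R-U-j)\Big\}.$$
It belongs to $\mathcal G(\alpha,M)$ if $c_0\le1$ and the $C^2$ norm of $b$ are small enough.

Fix $x$. Let $\zeta$ be the fractional part of $x_-/R-U$, and put $u=x_1-t-\langle v,x_-\rangle$. The event $0<u\le\delta b(\zeta)$ has probability $c\delta$. Given $(\zeta,u)$ in this event, $v$ is still uniform. Proposition 4.1 then applies with $\theta=v$, $a_0=1$ and
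$$\beta_v(y)=1\{0<u+y_1-\langle v,y_-\rangle\le\delta b(y_-/R+\zeta)\}.$$
It remains to obtain $nI\le C$. Case (a) gives $I\le C\delta R^{d-1}$, which suffices when $\delta=\delta_*$. When $\delta=\delta'$, we use case (b) with $\varrho=C_1(D/n)^{1/d}$, where $C_1\ge1$ is such that $\varrho\ge2\delta$.

– *The near part and the value of $\tau$.* On the support of $\beta_v$ we have $|y_1-\langle v,y_-\rangle|\le\delta$. So the near part is at most $C\delta\varrho^{d-1}$. For $|y|>\varrho$, the support condition forces $|y_-|\ge c|y|$, whence $\|\beta(y)\|^2\le C\delta/|y|$. We may take $\tau=C\delta/\varrho$.

– *The upper bound for $[\Gamma]_D$.* Extending the integral defining $\Gamma$ to all of $\mathbb R^d$, without restriction to $Q$, increases the operator. By Plancherel's formula in $y_1$, the resulting operator on $\mathbb L^2(\pi)$ has kernel
$$\int\beta_v\beta_{v'}\,dy=\int e^{i\langle v-v',\eta\rangle}\mu(d\eta).$$
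Here $\mu$ is the image under $(\xi,y_-)\mapsto\xi y_-$ of a measure with density at most
$$C\min(\delta^2,\xi^{-2})\,1\{|y_-|\le CR\}.$$

Split $\mu$ at $|\eta|=E$. The inner part gives a positive operator with trace
$$\mu(|\eta|\le E)\le C\int_{|y_-|\le CR}\min\big(\delta^2E/|y_-|,\ \delta\big)\,dy_-\le C\delta^2E\Lambda.$$
On $|\eta|>E$, the density of $\mu$ is at most
$$C\int_{|\xi|\ge cE/R}\min(\delta^2,\xi^{-2})|\xi|^{1-d}d\xi\le C\delta^2E^{2-d}\Lambda.$$
By Plancherel's formula, this also bounds the operator norm of the outer part, up to a constant. Since $D=E^{d-1}$, we get $[\Gamma]_D\le C\delta^2E\Lambda$. Altogether,
$$nI\le Cn\delta^2E\Lambda+C\delta\,(nD^{d-1})^{1/d}.$$
Both terms are bounded for $\delta=\delta'$. When $d=2$, this uses $R/\delta\le\delta_*^{1/\alpha-1}=D_*$. The lower bound follows.

• *The upper bound.* We first show that $\tilde f_n$ has risk at most $C\delta$ whenever, for some fixed $\varepsilon,c>0$,
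$$\delta\ge1/n,\qquad n^\varepsilon\delta\le R\le\delta^{1/\alpha},\qquad1\le E\le R/\delta,\qquad n\delta^2E\Lambda\ge c.\tag{4.5}$$
These conditions imply $R\to0$ and
$$nR^d/E\ge n\delta R^{d-1}\ge c.\tag{4.6}$$

Fix $x$. Put $t=\min\{\operatorname{dist}(x,\partial G),R\}$ and $\lambda=t/\delta$, and suppose that $\lambda$ exceeds a large constant. We treat $x\in G$, the other case being symmetric. Write $\bar f(y)=2f(x+y)-1$. There is a unit vector $\nu$ such that, for $|y|<R$,
$$\bar f(y)=1\ \text{ if }\langle y,\nu\rangle\ge-t/2,\qquad\bar f(y)=-1\ \text{ if }\langle y,\nu\rangle\le-3t/2.\tag{4.7}$$
If $t=R$, any $\nu$ works. Otherwise, take the inner normal at the nearest boundary point. Within the ball, the boundary stays within $CR^\alpha\le C\delta<t/2$ of its tangent plane at that point.

– *The direction $\hat u$.* Choose $u_0\in\mathcal N$ with $|u_0-\nu|\le1/E$. In the ball, $\bar f=\chi_{u_0}$ outside the slab $|\langle y,\nu\rangle|\le2t+R/E$. Moreover,
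$$\int\chi_{u_0}(\chi_{u_0}-\chi_u)=\tfrac12\|\chi_{u_0}-\chi_u\|_2^2\asymp R^d|u-u_0|.$$
Let $\vartheta=C_2(t/R+1/E)$, with $C_2$ large. If $|u-u_0|\ge\vartheta$, the mean of $\hat S_1(\chi_{u_0}-\chi_u)$ is at least $cR^d|u-u_0|$. Lemma 4.2 and (4.6) give
$$\mathbb P(\hat u=u)\le2e^{-cnR^d|u-u_0|}\le2e^{-c\lambda-cE|u-u_0|}.$$
Summing over the separated set $\mathcal N$ yields $\mathbb P(|\hat u-u_0|\ge\vartheta)\le Ce^{-c\lambda}$.

– *The sign of $\hat S_2(w_{\hat u})$.* Condition on the first half of the sample, with $|\hat u-u_0|<\vartheta$. By (4.7), the sum $\bar f(y)+\bar f(-y)$ is nonnegative, and it equals $2$ on the slab $|\langle y,\nu\rangle|\le t/2$. Since $w_{\hat u}$ is even and nonnegative, the mean $\Delta$ of $\hat S_2(w_{\hat u})$ is at least the integral of $w_{\hat u}$ over this slab.

For $y$ in the slab with $R_0:=\max(t,E\delta)/2\le|y|\le R$, we have $1+E|\langle y,\hat u\rangle|/|y|\le C\lambda$. Therefore
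$$\Delta\ge c\lambda^{1/4}\delta\int_{R_0}^Rq(r)r^{d-2}dr,\qquad\|w_{\hat u}\|_2^2\le\frac CE\int_0^Rq(r)^2r^{d-1}dr.$$
Both bounds also hold for the single filter used when $E=1$.

For $d\ge3$, they give $\Delta\ge c\lambda^{1/4}\delta R^{d-1}$ and $\|w_{\hat u}\|_2^2\le CR^d/E$.

For $d=2$, the inequality $R_0\le\min(R,\lambda E\delta)/2$ gives $\log(R/R_0)\ge c\Lambda/(1+\log\lambda)$. Hence $\Delta\ge c\lambda^{1/8}E\delta^2\Lambda$ and $\|w_{\hat u}\|_2^2\le CE\delta^2\Lambda$.

In both cases, Lemma 4.2, (4.5) and (4.6) imply
$$\mathbb P\big(\tilde f_n(x)\ne f(x)\big)\le C\exp(-c\lambda^{1/8}).$$
The points of $[0,1]^d$ within distance $r$ of $\partial G$ have volume at most $Cr$. Since $R/\delta\ge n^\varepsilon$, integration in $x$ gives the risk bound $C\delta$.

– *The choice of the parameters.* We may assume $D\le D_*$, because $\delta_n(\lfloor D_*\rfloor)\asymp\delta_*$.

First take $R=\delta^{1/\alpha}$ and $E=\max(1,c_1D^{1/(d-1)})$, with $c_1\le1$ small enough that the local rank is at most $D$.

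- If $d=2$, take $\delta=\delta_n(D)$. Then $\delta\le\delta_*(D_*/D)^{1/2}$, so $R/(D\delta)\ge(D_*/D)^{3/4}$. Thus $E\le R/\delta$ and $\Lambda\ge c\log(2+D_*/D)$.
- If $d\ge3$, take $\delta=(nD^{1/(d-1)})^{-\alpha/(2\alpha+d-2)}\ge\delta_*$. Then $n\delta^2D^{1/(d-1)}\Lambda=1\le n\delta R^{d-1}$, so $E\le R/\delta$.

In both cases $\delta\le n^{-1/d}$, and (4.5) holds.

It remains to treat the case where $d\ge3$ and $(nD^{d-1})^{-1/d}$ is the smaller term in $\delta'$. Since $\alpha/(2\alpha+d-2)>1/d$, the number $D$ then exceeds a fixed positive power of $n$. Take
$$\delta=(nD^{d-1})^{-1/d},\qquad R=c_2(D/n)^{1/d},\qquad E=R/\delta=c_2D,$$
with $c_2\le1$. The inequality $R\le\delta^{1/\alpha}$ follows from $D\le D_*$, and $n\delta^2E\Lambda=c_2^{d-1}$. So (4.5) holds again.

For small $c_2$, the ball of radius $R$ around $x$ contains more than $D$ design points with probability at most $e^{-cD}$. Replace $\tilde f_n(x)$ by $0$ on that event. The resulting estimator has local rank at most $D$ and risk at most $C\delta$. □

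*Proof of Lemma 2.1.* Let $N=\lceil10\log n\rceil$. Write $y^\top Ay=tz$, where $t=|y|^2$, $u=y/|y|$ and $z=u^\top Au$. Approximate $e^{-tz}$ by $1$ for $t\le n^{-4}$ and by $0$ for $t>N$. Cover the remaining range by $O(N)$ intervals $(t_0,2t_0]$. On an interval with $t_0\lambda_{\min}(A)>N$, use $0$ again. On each other interval we have $tz\le T:=2E^2N$, and we proceed in two steps.

– *The radial variable.* Expand
$$e^{-tz}=e^{-2t_0z}\sum_{k\ge0}\frac{((2t_0-t)z)^k}{k!}.$$
The $k$th term, including the exponential factor, is at most $2^{-k}$. Thus, for each $z\ge0$, a polynomial of degree $N$ in $t$ approximates $e^{-tz}$ within $2^{-N}$. Let $t_l$ be the $N+1$ Chebyshev nodes of the interval, and let $L_l$ be their Lagrange polynomials. Since $\sum_l|L_l|\le CN$, the sum $\sum_lL_l(t)e^{-t_lz}$ approximates $e^{-tz}$ within $CN2^{-N}$.

– *The angular variable.* On $[0,T]$, the function $e^{-w}$ is within $2e^{-N}$ of a polynomial of degree $J=\lceil CEN\rceil$. This is classical (see Sachdeva and Vishnoi (2014)), and we recall the argument. Write $w=T(1-\cos\phi)/2$. Then $e^{-w}=\mathbb E\cos(Z\phi)$, where $Z$ is the difference of two independent Poisson variables of mean $T/4$. Each $\cos(k\phi)$ is a polynomial of degree $|k|$ in $w$, and
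$$\mathbb P(|Z|>J)\le2e^{-c\min(J^2/T,\,J)}\le2e^{-N}.$$

So each $e^{-t_lz}$ is within $2e^{-N}$ of a polynomial of degree $2J$ in $u$. The total error is at most $CN2^{-N}\le n^{-2}$. On the sphere, these polynomials span a space of dimension $O(J^{d-1})$. With $O(N)$ intervals and $N+1$ radial functions on each, the total dimension is $O(E^{d-1}N^{d+1})$. □
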